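# Waves of Search in Acquisition Races with Hidden Progress

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a race in which $n$ identical agents control Poisson clocks to open $M$ locks in order. Progress is private, only the finish is announced, and there is no deadline or discounting. The first lock costs more than it pays, and later locks pay at least their cost. The project is worth starting without rivals, but not against rivals who are all at the last lock. Symmetric Nash equilibria exist, and for $M\ge3$ none of them consists of finitely many intervals of full, zero or intermediate effort.

When the profit margin of the project is small, we determine the long-run behaviour of every symmetric equilibrium. With two locks, a steady state is reached after one switch. With three, it is reached in finite time after infinitely many switches. With four, search stops and restarts forever, in waves that fade. With five or more, the waves never fade. The conclusion for five or more locks also holds for two agents on an explicit range of rewards that needs no small margin.

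## I. Introduction

Acquisition games with full information were studied in [3]. Kavitha, Maheshwari and Altman [2], and then Singh and Kavitha [1], restricted each agent to its own observations. Their agents follow an open-loop control between information updates, and the equilibria they find use one time threshold per lock. In those models, however, whoever loses the first lock is out of the game, and the remaining locks form a one-agent problem.

We ask what happens when the rivalry lasts until the final lock. Here nobody is eliminated, a contact reveals nothing about the others, and the race ends publicly when someone finishes. We take identical agents and remove the deadline, so that any change in behaviour over time comes from beliefs alone.

Multi-stage races with observed progress are classical [4]. The closest races with private progress that we know of have a single intermediate breakthrough [5], [6], [7]. Our two-lock result is in the spirit of that work and is included for comparison. It suggests that agents who have made no progress grow pessimistic and settle at an intermediate search rate.

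That steady state exists for every $M$. Our main result is that **from five locks on, no symmetric equilibrium converges to it.** This holds for any number of agents if the margin is small, and for two agents under an explicit condition. We use throughout the reward assumptions (1) and (2) below.

The mechanism is simple. After a burst of search, each unsuccessful agent fears that a rival is ahead, and stops. If no finish is announced, the fear recedes and search resumes. The question is whether these swings are damped, and the answer turns on the number of locks.

Oscillating solutions of non-monotone mean field games have been constructed by bifurcation [8]. Our statements concern every symmetric equilibrium of a game with finitely many agents, started from its natural initial state.

The proof uses several ideas from other subjects.

- The equilibrium conditions become a chain of $M$ integrators closed by a relay. We control its sign changes as in the theory of cyclic feedback systems [9].
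- For $M=3$ the outcome is chattering of the kind Fuller found in optimal control [10].
- For $M\ge5$, the passage from one switch to the next is close to the transfer matrix of splines that vanish at their knots [11], [12]. We combine its positivity with a conserved bilinear form to show that short waves must lengthen.

## II. Problem statement

There are $n\ge2$ identical agents and $M=m+1\ge2$ ordered locks. The race ends when some agent contacts lock $M$.

**Information structure:** An agent observes its own contacts and the end of the race, and nothing else.

**Decision epochs and actions:** At time $0$ and after each of its contacts, an agent chooses a measurable rate function for the next lock. Rates lie in $[0,\beta]$ for the first lock, where $\beta\ge1$, and in $[0,1]$ for the others. The case $\beta=1$ gives equal bounds, as in [1]. A contact occurs when the rate accumulated on the current lock reaches an independent unit exponential variable.

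**Strategy:** These choices may depend on the agent's whole past and on private randomization. A strategy determines the contact times $\tau_1\le\dots\le\tau_M\le\infty$ that would occur if no rival ever finished. These vectors are independent across agents.

**Rewards/Costs:** While the race is on, an agent pays $\nu_k$ per unit of rate spent on lock $k$, and receives $c_k$ on contacting it. We assume that the first lock alone makes a loss, which we normalize to one:
$$\nu_1-c_1=1,\qquad d_j:=c_{j+1}-\nu_{j+1}\ge0\quad(1\le j\le m),\qquad d_m>0. \tag{1}$$
The basic example is a costly first stage followed by free stages and a single prize. We also assume
$$\sum_{j=1}^m d_jn^{-j}<1<\sum_{j=1}^m d_j=:1+\epsilon . \tag{2}$$
Thus starting is profitable without rivals, and unprofitable if every rival is searching the last lock. We call $\epsilon$ the *margin*.

**Game formulation:** Let $D(t)$ be the probability that no rival has finished by time $t$. The rate is the compensator of the contact process, so an agent's expected utility is
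$$\sum_{k=1}^M(c_k-\nu_k)\,E[D(\tau_k);\ \tau_k<\infty]. \tag{3}$$
We study symmetric Nash equilibria (NE). For these $D=S^{n-1}$, where $S(t)=P(\tau_M>t)$. The *finishing rate* of an agent is $\lambda=-\dot S/S$. Statements about search rates hold almost everywhere.

### A. Important results

Put
$$\gamma_j(s)=\frac{s^{j-1}e^{-s}}{(j-1)!},\qquad w=\sum_{j=1}^md_j\gamma_j .$$
By (2), there is a unique $h^*\in(0,n-1)$ with $\sum_jd_j(1+h^*)^{-j}=1$. The *steady rate* is $\lambda^*=h^*/(n-1)\in(0,1)$. If every rival finishes at this rate, starting exactly breaks even.

**Theorem 1 [Existence].** Under (1) and (2), a symmetric NE exists. In every symmetric NE, locks $2,\dots,M$ are searched at full rate and $S(\infty)=0$. ∎

A symmetric NE is therefore described by the rate $a(t)$ used for the first lock.

**Theorem 2 [Finitely many thresholds never suffice].** Assume (1), (2) and $M\ge3$. In no symmetric NE can $[0,\infty)$ be divided into finitely many intervals on each of which $a=\beta$, or $a=0$, or $0<a<\beta$. ∎

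The main theorem needs one of two further hypotheses.

- **(H1)** $n=2$ and $\max w<\beta$.
- **(H2)** $n\ge2$ and $\epsilon\le\epsilon_0$, where $\epsilon_0>0$ is a sufficiently small constant depending only on $n,M,\beta$.

Throughout, $c$ and $C$ are positive constants that may change from line to line and do not depend on the equilibrium. Under (H2) they depend only on $n,M,\beta$. Otherwise they may depend on all the parameters.

**Theorem 3 [Waves].** Assume (1), (2), and either (H1) or (H2). Every symmetric NE has the following form.

(i) If $M=2$, then $a=\beta$ until $\lambda$ reaches $\lambda^*$, and $a=\lambda=\lambda^*$ afterwards.

(ii) If $M\ge3$, there are times $0=s_0<s_1<s_2<\cdots$ with $s_{k+1}-s_k\le C$ such that, on $(s_k,s_{k+1})$, $a=\beta$ for even $k$ and $a=0$ for odd $k$. Write $s_\infty=\lim s_k$.

(iii) If $M=3$ and (H2) holds, then $s_\infty<\infty$, and $a=\lambda=\lambda^*$ after $s_\infty$.

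(iv) If $M=4$, then $s_\infty=\infty$. Under (H2), also $s_{k+1}-s_k\to0$ and $\lambda(t)\to\lambda^*$.

(v) If $M\ge5$, then $ck\le s_k\le Ck$ for all large $k$. Moreover $\lambda\le C\epsilon$ and
$$\limsup_{t\to\infty}\lambda(t)-\liminf_{t\to\infty}\lambda(t)\ge c\epsilon .\qquad∎$$

Under (H2), the swings in (v) are thus a fixed fraction of the largest finishing rate. Also, the race outlasts $s_k$ with probability $S(s_k)^n\ge e^{-C\epsilon k}$. The expected number of switching times before it ends is therefore at least $c/\epsilon$.

Theorems 1 and 2 are proved in Section III, and Theorem 3 in Section IV.

## III. Best responses

The function $D$ is nonincreasing and $d_j\ge0$. By (3), full rate is therefore optimal after the first lock. The net value of contacting the first lock at time $t$ is then
$$\psi(t)=\int_0^\infty w(s)D(t+s)\,ds-D(t). \tag{4}$$
It remains to maximize $\int_0^\infty\psi\,aS_1\,dt$ over $a$, where $S_1(t)=\exp(-\int_0^ta)$.

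Let $\Gamma$ have density $\gamma_m$, and let $\bar G(s)=P(\Gamma>s)$. Put $g_0=aS_1$ and $g_j=\gamma_j*g_0$. For $j\ge1$, $g_j(t)$ is the probability of being at lock $j+1$ at time $t$. Hence
$$\dot g_j=g_{j-1}-g_j,\qquad \dot S=-g_m,\qquad \sum_{j=1}^mg_j=S-S_1,\qquad (1+\partial_t)^mS=S_1. \tag{5}$$

Define
$$V(t)=\frac1{S_1(t)}\int_t^\infty\psi g_0,\qquad \phi=\psi-V,$$
$$\Delta(t)=\epsilon-\frac{\psi(t)}{D(t)}=\int_0^\infty w(s)\Big(1-\frac{D(t+s)}{D(t)}\Big)ds .$$
Then $\dot V=-a\phi$, so
$$\dot\phi=a\phi+\dot\psi. \tag{6}$$

In the *$T$-truncated game*, later locks are searched at full rate and $a$ must vanish after time $T$.

**Lemma 1.** Suppose that all agents use $a$, with later locks at full rate, that $a$ is a best response, and that $S(\infty)=0$. Then
$$a=\beta\ \text{ on }\{\phi>0\},\qquad a=0\ \text{ on }\{\phi<0\}. \tag{7}$$
With $\kappa=\frac12(1+\beta)^{-m}$, we have $a=\beta$ on $\{\Delta<\kappa\epsilon\}$ and $a=0$ on $\{\Delta>\epsilon\}$. The same conclusions hold on $[0,T)$ for a symmetric NE of the $T$-truncated game.

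The proof is in the Appendix.

### A. Proof of Theorem 1

Consider any symmetric NE and suppose that $S(\infty)>0$. Let an agent deviate by searching all its remaining locks at full rate from time $t$ on. Every tail sum of the net rewards $c_k-\nu_k$ is at least $\min(\epsilon,d_m)$. As $t\to\infty$, the gain in (3) therefore tends to a limit that is at least $D(\infty)S(\infty)\min(\epsilon,d_m)>0$. Hence $S(\infty)=0$. Also $S>0$ everywhere, because rates are bounded.

Suppose that later locks are not searched at full rate. Then, for some $t$ and $\delta>0$, the agent is with positive probability at a later lock at time $t$, having fallen short of full rate by a total of at least $\delta$. Its remaining requirement $\Gamma'$ has a positive density on $(0,\infty)$. Since $D>0$ and $D(\infty)=0$,
$$E\,D(t-\delta+\Gamma')>E\,D(t+\Gamma').$$
As $d_m>0$, full rate is strictly better, a contradiction.

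For existence, identify a strategy of the $T$-truncated game with $S_1$. The conditions $S_1(0)=1$ and $0\le-\dot S_1\le\beta S_1$ define a compact convex subset of $C[0,T]$. The utility $-\int_0^T\psi\,dS_1$ is linear in the agent's own $S_1$, and jointly continuous in it and in the rivals' common strategy. The best-response map thus has a closed graph and nonempty convex values, so it has a fixed point [13].

Let $T\to\infty$ along a subsequence on which these fixed points converge locally uniformly to some $S_1$. The functions $\Delta$ then also converge locally uniformly. If $S_1(\infty)>0$, the limit satisfies $\Delta(t)\to0$. Lemma 1, applied to the truncated games, then forces the limiting rate to equal $\beta$ for all large $t$. This contradicts $S_1(\infty)>0$.

So $S_1(\infty)=0$. By monotonicity, the functions $S_1$, and hence the functions $\psi$, converge uniformly on $[0,\infty)$, and the limiting $\psi$ vanishes at infinity. Compare each fixed point with the truncation of any given deviation and pass to the limit. The limit is a symmetric NE. ∎

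From now on, fix a symmetric NE. The next two lemmas are proved in the Appendix.

**Lemma 2.** There is a constant $T_0\le C$ such that, for all $t$:

(a) $S(t)-S_1(t)\le C\epsilon S_1(t)$ and $\int_t^{t+1}a\le C\epsilon$. In particular $\lambda\le C\epsilon$.

(b) $\int_t^{t+T_0}a\ge c\epsilon$.

(c) Any interval on which $a=\beta$, or on which $a=0$, has length at most $C$.

**Lemma 3.** If a positive, bounded, continuous function $D$ makes the right side of (4) vanish on $[t_0,\infty)$, then it is a multiple of $e^{-h^*t}$ there. Consequently, if $\phi=0$ on $[t_0,\infty)$, then $a=\lambda=\lambda^*$ there.

### B. Proof of Theorem 2

Suppose such a division exists, and merge neighbouring intervals of the same kind. By (7) and continuity, $\phi=0$ at each dividing point and on each interval where $0<a<\beta$. By Lemma 2(c), the last interval $[t_1,\infty)$ is of that kind. By Lemma 3, the function
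$$U=e^t(\lambda-\lambda^*)S$$
vanishes on it.

By (5), $U\in C^{m-1}$ and $U^{(m)}=e^tS_1(a-\lambda^*)$. Since $m\ge2$, we also have $U(0)=\dot U(0)=-\lambda^*$. In particular $t_1>0$.

On the preceding interval $(t_0,t_1)$, $U^{(m)}$ has a constant nonzero sign. Integrating backwards from $t_1$ gives $U\dot U<0$ on $[t_0,t_1)$. Therefore $t_0>0$, and $\phi(t_0)=\phi(t_1)=0$. By (6), $(S_1\phi)'=S_1\dot\psi$, so $\dot\psi$ has a zero in $(t_0,t_1)$.

On the other hand, put $v(s)=\int_s^\infty w(z)e^{-h^*(z-s)}dz>0$. Then $v(0)=1$ and $v'=h^*v-w$. Integration by parts gives
$$\psi(t)=\int_0^\infty v(s)(\dot D+h^*D)(t+s)\,ds,\qquad \dot D+h^*D=-(n-1)S^{n-2}e^{-t}U .$$
The function $S^{n-2}e^{-t}U$ vanishes after $t_1$. On $(t_0,t_1)$ its derivative has the strict sign of $\dot U$. So $\dot\psi$ has no zero in $(t_0,t_1)$, a contradiction. ∎

## IV. Reduced game

Assume (H1) or (H2). We now reduce the equilibrium conditions to a chain of integrators. Put
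$$q=e^tS_1,\qquad p=e^{-t}S_1S^{n-2},\qquad \rho=-\dot p/p=1+a+(n-2)\lambda,$$
$$x_0=\frac{e^t\phi}{(n-1)S^{n-2}},\qquad x_1=\frac{e^t\dot\psi}{(n-1)S^{n-2}}.$$
The functions $\log p$ and $\log q$ are Lipschitz. Define $x_2,\dots,x_m$ and $u$ by successive differentiation of $x_1$. By (6),
$$\dot x_0=\rho x_0+x_1,\qquad \dot x_j=x_{j+1}\quad(1\le j<m),\qquad \dot x_m=u. \tag{8}$$
The first equation can also be written $(px_0)'=px_1$.

The input $u$ depends on the entire future of the equilibrium. The point of the next lemma is that its sign is nevertheless the sign of $x_0$.

**Lemma 4.**

(a) For $1\le j\le m$, $x_j$ is locally Lipschitz, $x_j(0)<0$, and $|x_j|\le C\epsilon q$.

(b) On $\{x_0\ne0\}$ we have $ux_0>0$, $|u|\ge c(\epsilon+a)q$ and $|\dot u|\le C|u|$. Moreover $|u|\le C(\epsilon+a)q$.

(c) Under (H2), $\dot u/u+\rho\le3+C\epsilon$ on $\{x_0\ne0\}$.

The proof is in Appendix R.

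The vector $x=(x_0,\dots,x_m)$ is never a nonzero vector with all entries nonnegative. Otherwise $x_0$ would be positive immediately afterwards. Then $u>0$ and all entries would keep increasing, so $a=\beta$ forever, contrary to Lemma 2(c). The same argument applies to $-x$. Hence
$$x(t)\ne0\ \Longrightarrow\ x(t)\text{ has entries of both signs.} \tag{9}$$
In particular $x_0(0)>0$. By Lemma 2(c), $x_0$ also has arbitrarily large zeros.

Let $\mathcal K$ be the closed set of vectors that have no subsequence with strict signs $(-,+,-)$.

**Lemma 5.** Let $M\ge3$. The successive zeros of $x_0$ form an infinite sequence $s_1<s_2<\cdots$. With $s_0=0$:

(a) On $(s_k,s_{k+1})$ we have $(-1)^kx_0>0$ and $(-1)^kx\in\mathcal K$.

(b) For $k\ge1$, the vector $(-1)^k(x_1,\dots,x_m)(s_k)$ has positive first entry, negative last entry, and exactly one sign change.

**Proof.** While $x_0>0$, the flow (8) preserves $\mathcal K$. Indeed, an Euler step multiplies $x_0$ by a positive number, adds to each $x_j$ in turn a positive multiple of $x_{j+1}$, and increases $x_m$. None of these operations creates a subsequence $(-,+,-)$.

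Suppose that $x(s)\in\mathcal K$ and $x_0>0$ just after $s$. This holds at $s=0$. Let $s'$ be the next zero of $x_0$. Since $(px_0)'=px_1$, there are times arbitrarily close to $s'$ from the left at which $x_1<0$. Hence no positive entry of $(x_1,\dots,x_m)(s')$ is followed by a negative one.

Let $j$ be the first index with $x_j(s')\ne0$. If there is none, take $j=M$ and $x_M=u$. Just before $s'$, the entries $x_0,x_1,\dots,x_j$ alternate in sign, starting with $+$. Since $x\in\mathcal K$, this gives $j\le2$. If $j=2$, then $x(s')$ is nonzero and nonnegative, contrary to (9). Thus $x_1(s')<0$.

By (9), some later entry is positive. Then $x_m(s')>0$: otherwise the strictly increasing function $x_m$ would be negative just before $s'$, and $x$ would lie outside $\mathcal K$.

So (b) holds at $s'$, the function $x_0$ becomes negative there, and $-x(s')\in\mathcal K$. Repeat the argument with $-x$ and continue by induction. ∎

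Together with (7) and Lemma 2(c), this proves Theorem 3(ii).

We call $(s_k,s_{k+1})$ *phase $k$*, and write $L_k=s_{k+1}-s_k$ and $\Lambda_k=s_{k+m}-s_k$. For $k\ge1$, both $x_1$ and $x_m$ vanish somewhere in phase $k$. In odd phases $|u|\le C\epsilon q$, and in even phases $x_m$ is monotone. Hence, for $k\ge1$,
$$|x_m|\le C\epsilon q\max(L_{k-1},L_k,L_{k+1})\quad\text{in phase }k. \tag{10}$$
By Rolle's theorem, each of $x_1,\dots,x_m$ has a zero in $[s_k,s_{k+m}]$. On that interval,
$$|x_j|\le\Lambda_k^{\,m-j}\max_{[s_k,s_{k+m}]}|x_m|\qquad(1\le j\le m). \tag{11}$$
In particular, if $s_\infty<\infty$ then $x(s_\infty)=0$.

Below, $c'$ and $C'$ denote positive constants that may depend on all the parameters and on the equilibrium.

### A. Two and three locks

Let $M=2$. The function $px_0x_1$ has derivative $px_1^2+px_0u\ge0$, which is positive wherever $x_0\ne0$. This function vanishes at every zero of $x_0$, and those zeros are unbounded. So $x_0$ vanishes identically after its first zero, and Lemma 3 applies. Before that zero, $a=\beta$ and $\dot\lambda=(1-\lambda)(\beta-\lambda)>0$. This proves (i).

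Let $M=3$ and assume (H2). Put
$$H=p\big(\tfrac12x_1^2-x_0x_2\big),\qquad\text{so that}\qquad \dot H=-\tfrac12\rho px_1^2-pux_0\le0 .$$
In phase $k\ge1$, both $x_1$ and $x_2$ have zeros. Thus $0<H(s_k)\le C'pq^2L_k^4$, with $p$ and $q$ evaluated at $s_k$.

Let $\zeta\ge0$ be a fixed smooth bump function, rescaled in time to fit the phase. Then
$$\int u\zeta=\int x_1\zeta''=-\int x_0(\zeta'''+\rho\zeta'').$$
It follows that $\int|x_0|\ge c'qL_k^4$ over the phase. Therefore
$$H(s_k)-H(s_{k+1})\ge c'pq^2L_k^4\ge c'H(s_k).$$
So $H(s_k)$ decreases geometrically, and $pq^2L_k^4\le C'H(s_k)$. For small $\epsilon_0$, Lemma 2(a) gives $pq^2\ge e^tS_1^{n+1}\ge c$. Hence $\sum_kL_k<\infty$.

Now $H(s_\infty)=0$, the function $H$ is nonincreasing, and $H\ge0$ at the arbitrarily large zeros of $x_0$. So $H=0$ after $s_\infty$, which forces $x_0=0$ there. Lemma 3 completes the proof of (iii). ∎

### B. Four locks

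The function
$$\mathcal E=\tfrac12x_2^2-x_1x_3+ux_0$$
is continuous across switches, because $x_0$ vanishes at them. Lemma 5(b) gives $\mathcal E(s_k)>0$ for $k\ge1$. Inside a phase,
$$\dot{\mathcal E}=(\dot u/u+\rho)\,ux_0,\qquad\text{so}\qquad|\dot{\mathcal E}|\le Cux_0 .$$

Integrating $(x_0x_3)'$ over phase $k\ge1$ yields
$$\int\mathcal E=\int\big(\tfrac12x_2^2+2ux_0+\rho x_0x_3\big).$$
Since $x_3$ has a zero in the phase, $|x_3|\le CL_k|u|$ there. For small $L_k$ we obtain
$$\int ux_0\le\int\mathcal E\le L_k\Big(\mathcal E(s_k)+C\int ux_0\Big).$$
Thus $\mathcal E(s_{k+1})\ge(1-CL_k)\mathcal E(s_k)$. If $\sum L_k$ were finite, $\mathcal E(s_k)$ would stay away from zero, contradicting $x(s_\infty)=0$. So $s_\infty=\infty$.

Now assume (H2). Take $\mu=\frac34$ and $\alpha=\frac74$, and put
$$y=x_3+\mu x_2+\mu^2x_1,\qquad \mathcal F=\mathcal E+\tfrac12\alpha\mu x_1^2-\alpha x_0y-\tfrac12\alpha\mu^3x_0^2 .$$
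We have $\dot y-\mu y=u-\mu^3x_1$. Direct differentiation gives
$$\begin{aligned}\dot{\mathcal F}-\alpha\mathcal F={}&(\dot u/u+\rho-2\alpha)ux_0-\alpha(\rho-1)x_0y\\&-\tfrac12\alpha x_2^2-\alpha\mu\big(\tfrac12\alpha+\mu\big)x_1^2-\tfrac12\alpha\mu^3(2\rho-\alpha)x_0^2 .\end{aligned}$$
By Lemma 4, $|(\rho-1)y|\le C(\epsilon+a)\epsilon q\le C\epsilon|u|$. The first line is therefore at most $(-\frac12+C\epsilon)ux_0$, and the second is nonpositive. For small $\epsilon_0$, we conclude that $\mathcal F(t)\le C'e^{7t/4}$.

At switches $\mathcal F\ge\frac12(x_1^2+x_2^2)$, whereas $q^2\ge ce^{(2-C\epsilon)t}$. Hence $x_1/q$ and $x_2/q$ tend to zero along the switches. With $\zeta=(t-s_k)(s_{k+1}-t)$,
$$c'qL_k^3\le\Big|\int_{s_k}^{s_{k+1}}u\zeta\Big|=\Big|\big[x_1\zeta''-x_2\zeta'\big]_{s_k}^{s_{k+1}}\Big| .$$
So $L_k\to0$. By (10) and (11), $x_1/q\to0$ as $t\to\infty$, and therefore $\dot\psi/D\to0$. Lemma 2 gives $\int_t^\infty D\le C'D(t)$, so $\psi/D\to0$ as well.

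By (5), $\lambda$ is bounded and Lipschitz. Any locally uniform limit of its translates defines a function $D$ for which (4) vanishes identically. By Lemma 3, that limit equals $\lambda^*$. This proves (iv). ∎

### C. Five or more locks

For a heuristic, replace the relay by the linear equation $x^{(M)}=x$. Its least oscillatory nonreal mode has exponent $e^{2\pi i/M}$. This mode decays for $M=3$, is neutral for $M=4$, and grows for $M\ge5$. The following lemma proves the corresponding growth in the game.

**Lemma 6 [Short phases double].** Let $M\ge5$. There are constants $K\le C$ and $\ell_0\ge c$ with the following property. If $k\ge1$ and $L_k\le\ell_0$, then $L_i>2L_k$ for some $i$ with $k<i\le k+K$.

**Proof.** For vectors $X,Z$, let $X\wedge Z$ have entries $X_jZ_{j'}-X_{j'}Z_j$ for $j<j'$. Let $\wedge^2A$ be the matrix of $2\times2$ minors of $A$. Recall that $AX\wedge AZ=(\wedge^2A)(X\wedge Z)$. Also $\|\wedge^2A\|=\sigma_1(A)\sigma_2(A)$, the product of the two largest singular values. Inequalities between vectors or matrices are entrywise.

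*Step 1: one short phase.* Take a phase $i\ge1$ of small length $L$, and put
$$\xi(z)=(-1)^i\int_{s_i}^{s_i+Lz}x_1\,dt,\qquad b_j=\frac{\xi^{(j)}(0)}{j!},\qquad b_j'=-\frac{\xi^{(j)}(1)}{j!}.$$
Let $\omega=L^M|u(s_i+)|/M!$. Since $|\dot u|\le C|u|$,
$$\xi(z)=\sum_{j=1}^mb_jz^j+\omega\big(z^M+O(L)\big)\qquad(0\le z\le1),$$
with the same error bound for the first $M$ derivatives.

The function $x_0$ vanishes at both ends of the phase, so $\int_0^1p\,d\xi=0$. As $p$ varies by a factor $1+O(L)$,
$$b_m=-\sum_{j<m}\pi_jb_j-\omega(1+O(L)),\qquad \pi_j=\frac{\int_0^1 p\,d(z^j)}{\int_0^1 p\,d(z^m)}=1+O(L).$$
For the vectors $b,b'\in\mathbb R^{m-1}$ of the first $m-1$ coefficients, this gives
$$b'=\tilde Ab-\omega\tilde f,\qquad \tilde A_{rj}=\pi_j\binom mr-\binom jr,\qquad \tilde f_r=\binom m{r-1}+O(L). \tag{12}$$

*Step 2: positivity.* Let $A$ and $f$ be the values of $\tilde A$ and $\tilde f$ at $L=0$. Then
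$$A_{rj}=\sum_{v=j}^{m-1}\binom v{r-1}>0 .$$
For $r<r'$ and $v<v'$ we have
$$\binom v{r-1}\binom{v'}{r'-1}\ge\binom v{r'-1}\binom{v'}{r-1},$$
with strict inequality if $v\ge r-1$ and $v'\ge r'-1$.

Summing these inequalities shows that every column of $A$ has a strictly positive wedge with $f$. It also shows that the minor of $A$ in rows $r<r'$ and columns $j<j'$ is positive when $j'\ge r$. When $j'<r$, that minor is zero for both $A$ and $\tilde A$. Consequently there is a constant $\ell_1>0$ such that, for $L\le\ell_1$,
$$0<\tilde A\le e^{CL}A,\qquad \wedge^2\tilde A\ge e^{-CL}\wedge^2A\ge0, \tag{13}$$
and, for every $Z\ge0$, all entries of $\tilde AZ\wedge\tilde f$ are at least $c|\tilde AZ|$.

*Step 3: rescaling.* Put $\ell=L_k\le\ell_0$ and $l_i=L_i/\ell$. Suppose that $l_i\le2$ for $k\le i\le k+K$. We shall choose $K$ first, and then $\ell_0$ so that $2\ell_0\le\ell_1$ and $2\ell_0(K+1)\le1$. These phases then occupy at most one unit of time, so the constants below do not depend on $K$.

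Define
$$X_i=\frac{(-1)^i}{\epsilon q(s_k)}\big(\ell^{\,j-M}x_j(s_i)\big)_{j=1}^{m-1},\qquad Q_i=\operatorname{diag}(l_i^j/j!).$$
Let $\tilde A_i=Q_i^{-1}\tilde AQ_i$, with $\tilde A$ taken from phase $i$, and let $A_i=Q_i^{-1}AQ_i$. Since $|u|\ge c\epsilon q$, equation (12) becomes
$$X_{i+1}=\tilde A_iX_i-F_i,\qquad F_i=\omega_iQ_i^{-1}\tilde f,\qquad \omega_i\ge c\,l_i^M .$$

*Step 4: a conserved form.* Let $\xi$ be a polynomial of degree at most $m$ that vanishes at $0$ and $l_i$. The matrix $A_i$ sends $(\xi',\dots,\xi^{(m-1)})(0)$ to $-(\xi',\dots,\xi^{(m-1)})(l_i)$. For two such polynomials $\xi,\zeta$, the sum
$$\sum_{j=0}^m(-1)^j\xi^{(j)}\zeta^{(m-j)}$$
is constant, and its terms $j=0$ and $j=m$ vanish at both ends. Hence $A_i^{\mathsf T}JA_i=J$, where $J$ is a fixed antidiagonal matrix with antidiagonal entries $\pm1$.

Any product $\Pi$ of the $A_i$ thus satisfies $\Pi^{-1}=J^{-1}\Pi^{\mathsf T}J$. As $J$ is orthogonal, the singular values of $\Pi$ are symmetric under $\sigma\mapsto1/\sigma$. There are $m-1\ge3$ of them, so
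$$\sigma_2(\Pi)\ge1. \tag{14}$$
This is where five locks are needed.

*Step 5: the forcing terms cannot cancel.* By Lemma 5(b), there is an index $r$ such that the entries of $X_k$ are nonnegative before $r$ and nonpositive after $r$. Let $Z_k$ be the $r$-th unit vector. Put $Z_{i+1}=\tilde A_iZ_i$ and $W_i=X_i\wedge Z_i$. Then
$$W_k\ge0,\qquad W_{i+1}=(\wedge^2\tilde A_i)W_i+Z_{i+1}\wedge F_i .$$
We have $|Q_iZ_{i+1}|\ge c\,l_i^{m-1}|Z_{i+1}|$, and the entries of $Q_i$ are bounded. By Step 2, every entry of $Z_{i+1}\wedge F_i$ is therefore at least $c\,l_i^{2M}|Z_{i+1}|$.

Fix $N$ with $k<N\le k+K-m$. For $k\le i<N$, let $\Pi=A_{N-1}\cdots A_{i+1}$. All contributions to $W_N$ are nonnegative. By (13), the one coming from $Z_{i+1}\wedge F_i$ has entry sum at least
$$c\,l_i^{2M}|Z_{i+1}|\,\sigma_1(\Pi)\sigma_2(\Pi).$$
Again by (13), $|Z_N|\le C\sigma_1(\Pi)|Z_{i+1}|$. Adding the contributions and using (14), we get
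$$|X_N|\ge c\,\frac{\|W_N\|_1}{|Z_N|}\ge c\sum_{i=k}^{N-1}l_i^{2M}. \tag{15}$$

On the other hand, (10) and (11) give
$$|X_N|\le C(l_N+\dots+l_{N+m-1})\le C. \tag{16}$$
Since $l_k=1$, (15) gives $|X_N|\ge c$. By (16), every block $l_N,\dots,l_{N+m-1}$ then contains a term that is at least $c$. At $N=k+K-m$, the right side of (15) is therefore at least $c(K/m-3)$. For large $K$, this contradicts (16). ∎

**Lemma 7 [Long phases do not collapse].** Let $M\ge5$. If $k\ge1$ and $L_k>\ell_0$, then $\Lambda_{k+1}\ge c$.

**Proof.** Over phase $k$ we have $\int|u|\le2\max|x_m|\le C\epsilon q$. As $L_k>\ell_0$, Lemma 4(b) gives $c\epsilon q\le|u|\le C\epsilon q$ there. For $0\le\delta\le\ell_0$ and $0\le j\le3$, put
$$y_j(\delta)=\frac{(-1)^kx_{m-j}(s_{k+1}-\delta)}{\epsilon q(s_{k+1})},\qquad B=y_0(0)>0 .$$
By (11) and Lemma 4(a), $|y_j(0)|\le C\Lambda_{k+1}$ for $j=1,2,3$. Taylor's formula gives
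$$(-1)^jy_j(\delta)=\frac{B\delta^j}{j!}-U_j(\delta)+O(\Lambda_{k+1}),\qquad \underline c\,\delta^{j+1}\le U_j(\delta)\le\overline c\,\delta^{j+1},$$
for some constants $0<\underline c\le\overline c$.

Suppose that $\Lambda_{k+1}$ is smaller than a suitable constant. If $B\le\underline c\,\ell_0/2$, then at $\delta=\ell_0$ the triple $(y_2,y_1,y_0)$ has signs $(-,+,-)$. If $B>\underline c\,\ell_0/2$, then at $\delta=\underline c\,\ell_0/(24\overline c)$ the triple $(y_3,y_2,y_1)$ has these signs. Both cases contradict Lemma 5(a). ∎

### D. Completing the proof of Theorem 3

Let $M\ge5$, and call a phase *long* if its length exceeds $\ell_0$. Starting from phase $1$, repeated use of Lemma 6 produces a long phase. By Lemma 7, one of the $m$ phases after a long phase has length at least $c$. A bounded number of doublings then produces another long phase.

Thus, from some index on, long phases occur with gaps of at most $C$ indices. This gives $s_k\ge ck$ for large $k$. The bounds $s_k\le Ck$ and $\lambda\le C\epsilon$ follow from Lemma 2.

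Take any $\eta>\limsup\lambda-\liminf\lambda$. Differentiating (4) gives
$$\frac{x_1(t)}{e^tS(t)}=\lambda(t)-\int_0^\infty w(s)\lambda(t+s)\exp\Big(-(n-1)\int_t^{t+s}\lambda\Big)ds .$$
The right side is a Lipschitz function of $\lambda(t+\cdot)$ in the supremum norm. Its values at large times therefore differ by at most $C\eta$. It vanishes in every phase $k\ge1$, so $|x_1|\le C\eta q$ for all large $t$.

In a long phase, $x_1^{(m)}=u$ has constant sign and $|u|\ge c\epsilon q$. The $m$-th difference of $x_1$ with step $\ell_0/m$ thus has absolute value at least $c\epsilon q$. Hence $\eta\ge c\epsilon$, which proves (v). ∎

### Some examples

*A single prize.* Take two agents and five locks, with $d_1=d_2=d_3=0$. Condition (2) reads $1<d_4<16$, and $\max w=\frac92e^{-3}d_4$. With equal rate bounds, Theorem 3(v) applies whenever $1<d_4<2e^3/9\approx4.46$. If $\beta\ge3.6$, it applies on the whole range (2).

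*A reward at every lock.* Take the rewards of the first numerical example in [1], namely $c_1=1$ and $c_2=\dots=c_5=3$, with $\beta=1$ and a common cost $\nu$. After normalization, $d_j=(3-\nu)/(\nu-1)$ and $\max w=d_1$. For two agents, the waves persist for every $\nu\in(2,\,2.6)$. For any number of agents, they persist when $\nu<2.6$ is close enough to $2.6$.

## Conclusions

In the race considered here, finitely many time thresholds cannot describe a symmetric equilibrium once there are three locks. For small margins, two, three, four, and five or more locks produce four different kinds of behaviour. Five is then exactly the number from which the finishing rate fails to converge.

The results assume identical agents, no discounting, and later locks that pay at least their cost. We have not treated asymmetric equilibria. We have not shown that the waves are asymptotically periodic, or that the symmetric equilibrium is unique for $M\ge3$. Outside (H1) and (H2), only Theorems 1 and 2 are established.

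## Appendix

**Proof of Lemma 1.** Let $\tilde a$ be another rate function, with survival function $\tilde S_1$. In both settings $V(\infty)=0$. Integrating $(\tilde S_1V)'=-\tilde S_1(\tilde aV+a\phi)$ gives
$$\int\psi\,\tilde a\tilde S_1-\int\psi\,aS_1=\int(\tilde a-a)\phi\,\tilde S_1 .$$
Take $\tilde a=\beta$ where $\phi>0$ and search is allowed, and $\tilde a=0$ elsewhere. This proves (7). It follows that $\dot V\le0$, so $V\ge0$.

Let $\tau_1',\tau_M'$ be the contact times of a rival. Since $\psi\le\epsilon D$,
$$V(t)\le\epsilon D(t)\,P(\tau_1<\tau_M'\mid\tau_1>t,\ \tau_M'>t).$$
Under this conditioning, $\tau_1'\le\tau_1$ with probability at least $\frac12$, by symmetry. On that event there are two possibilities. Either both times are infinite, or from time $\max(t,\tau_1')$ the rival needs at most $m$ contacts at rate one while the agent searches at rate at most $\beta$. In both cases $\tau_M'\le\tau_1$ with probability at least $(1+\beta)^{-m}$.

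Thus $0\le V\le(1-\kappa)\epsilon D$, that is, $\kappa\epsilon-\Delta\le\phi/D\le\epsilon-\Delta$. Now use (7). ∎

**Proof of Lemma 2.** *(a), with constants depending on all the parameters.* Set $S_1=1$ at negative times. The law of $\Gamma$ has a nondecreasing hazard rate that tends to $1$. Splitting according to whether $\tau_1>t-z$ gives, for every $z>0$,
$$\frac{S(t+s)}{S(t)}\le\min\Big\{1,\ e^{\beta z}\frac{S_1(t)}{S(t)}+\frac{\bar G(z+s)}{\bar G(z)}\Big\}.$$
The last ratio tends to $e^{-s}$ as $z\to\infty$, and $\int w(s)e^{-(n-1)s}ds<1$ by (2). Choose $z$ large and then $K_0>1$ large. Then $\psi(t)<0$ whenever $S(t)>K_0S_1(t)$.

At such times $a=0$ by Lemma 1, so $S/S_1$ is nonincreasing. Since the ratio starts at $1$, we get $S\le K_0S_1$ always. Together with $a\le\beta$, this gives (a).

*(a), under (H2).* Suppose that $\Delta(t)\le\epsilon$. Since $\int_2^\infty w\ge e^{-2}$, we have $1-S(t+2)/S(t)\le e^2\epsilon$. Also
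$$S(t)-S(t+2)\ge P(\Gamma\le1)\big(S(t)-S_1(t+1)\big).$$
Hence $S_1(t+1)\ge(1-C\epsilon)S(t)$, which gives both bounds at time $t$. On the open set $\{\Delta>\epsilon\}$, we have $a=0$ and $S/S_1$ is nonincreasing. So both bounds extend to all $t$.

*(b).* Suppose that $\int_t^{t+3T_1}a\le\delta\epsilon\le1$, where $T_1>1$. An agent at a later lock at time $t'$ was either at a later lock at time $t$, or opened the first lock in between. For $t'\in[t+T_1,t+3T_1]$, part (a) therefore gives
$$\lambda(t')\le\frac{S(t')-S_1(t')}{S_1(t')}\le C\epsilon\big(\bar G(T_1)+\delta\big).$$
In general, $\Delta(t')\le C\int_0^\infty\bar G(s)\lambda(t'+s)\,ds$. So on $[t+T_1,t+2T_1]$,
$$\Delta\le C\epsilon\Big(\bar G(T_1)+\delta+\int_{T_1}^\infty\bar G\Big).$$
For large $T_1$ and small $\delta$, this is less than $\kappa\epsilon$. Lemma 1 then gives $a=\beta$ on an interval longer than one, a contradiction. Take $T_0=3T_1$.

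*(c).* Part (b) handles $a=0$. Where $a=\beta$, we have $(g_1/S_1)'=\beta+(\beta-1)g_1/S_1\ge1$. By (a), $g_1/S_1\le C\epsilon$, which bounds the length of the interval. ∎

**Proof of Lemma 3.** The first assertion is a special case of a theorem of Lau and Rao [14]. Here is a direct proof. The equation makes $D$ smooth, and applying $(1-\partial_t)^m$ turns it into a linear differential equation with constant coefficients. So $D$ is a linear combination of terms $t^ie^{-zt}$ with $\sum_jd_j(1+z)^{-j}=1$.

The root $h^*$ is simple, and every root satisfies $|1+z|\le1+h^*$. Every other root therefore has $\operatorname{Re}z<h^*$, and is either nonreal or less than $-1$. Boundedness of $D$ excludes terms with $\operatorname{Re}z<0$. If a nonreal root appeared, the leading part of $D$ would be a positive function times a nonzero trigonometric sum of mean zero. Then $D$ would take negative values. So only $h^*$ appears.

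If $\phi=0$ on $[t_0,\infty)$, then $\dot\psi=0$ there by (6). Since $\psi(\infty)=0$, we get $\psi=0$. Hence $S$ is a multiple of $e^{-\lambda^*t}$ there, and by (5) so is $S_1$. ∎

## Appendix R: Reduced game

**Proof of Lemma 4.** Let $R_s(t)=(S(t+s)/S(t))^{n-2}$, so that $e^{-(n-2)s}\le R_s\le1$. By (4) and (5),
$$x_1=e^tg_m-Y,\qquad Y(t)=e^t\int_0^\infty w(s)R_s(t)g_m(t+s)\,ds .$$
We have $(e^tg_j)'=e^tg_{j-1}$. For $0\le j\le m$, Leibniz's rule gives $Y^{(j)}=I_j+E_j$, where
$$I_j=e^t\int_0^\infty w(s)R_s\,g_{m-j}(t+s)\,ds,$$
$$E_j=e^t\sum_{i=1}^j\binom ji\int_0^\infty w(s)\,\partial_t^iR_s\;g_{m-j+i}(t+s)\,ds .$$

*The main terms.* By Lemma 2(b), $g_0$ has mass at least $c\epsilon S_1(t)$ on $[t+1,t+T_0+1]$. So each of $g_0,\dots,g_m$ has mass at least $c\epsilon S_1(t)$ on $[t+1,t+T_0+2]$. For $1\le s\le T_0+2$, we have $w(s)R_s\ge c$. Lemma 2(a) and the exponential decay of $w$ give a matching upper bound. Thus
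$$c\epsilon q\le I_j\le C\epsilon q .$$

*The error terms.* Under (H1), $R_s=1$ and $E_j=0$. Under (H2), equation (5) and Lemma 2(a) give
$$|S^{(i)}|\le C\epsilon S\quad(1\le i\le m),\qquad |S^{(m+1)}|\le C(\epsilon+a)S .$$
Hence $|\partial_t^iR_s|\le C\epsilon$ for $1\le i\le m$, and $|\partial_t^{m+1}R_s|\le C(\epsilon+a(t)+a(t+s))$. Using Lemma 2(a) once more,
$$|E_j|\le C\epsilon^2q,\qquad|\dot E_m|\le C\epsilon(\epsilon+a)q .$$

For small $\epsilon_0$, it follows under either hypothesis that $c\epsilon q\le Y^{(j)}\le C\epsilon q$. Now $x_j=e^tg_{m+1-j}-Y^{(j-1)}$, and $g_i(0)=0$ for $i\ge1$. This proves (a).

*The sign and size of $u$.* We have $u=q(a-\theta)$, where $\theta=Y^{(m)}/q$ lies in $[c\epsilon,C\epsilon]$. Under (H2), $\theta\le\frac12$. Under (H1), $\theta\le\max w<\beta$, because $\int_t^\infty g_0\le S_1(t)$. With (7), this gives the sign and size of $u$ stated in (b).

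*The derivative of $u$.* Substitute $z=t+s$ in $I_m$ and differentiate:
$$\dot I_m=\big(1+(n-2)\lambda\big)I_m-d_1aq-e^t\int_0^\infty w'(s)R_s\,g_0(t+s)\,ds . \tag{17}$$
The first and last terms are $O(\epsilon q)$. Where $x_0\ne0$, the rate $a$ is locally constant and $\dot q=(1-a)q$. Hence $|\dot u|\le C(\epsilon+a)q\le C|u|$, which completes (b).

Finally, assume (H2). Where $x_0<0$, we have $a=0$ and $u=-I_m-E_m$. Since $w'\ge-w$, equation (17) gives $\dot u/u\le2+C\epsilon$, while $\rho\le1+C\epsilon$.

Where $x_0>0$, we have
$$u=\beta q+O(\epsilon q),\qquad \dot u=\beta(1-\beta+d_1)q+O(\epsilon q).$$
As $d_1\le1+\epsilon$, this gives $\dot u/u\le2-\beta+C\epsilon$, while $\rho\le1+\beta+C\epsilon$. In both cases (c) follows. ∎
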